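\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{define}{Definition}

\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{Least Optimal Strategies in Discrete All-Pay Bidding Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a discrete all-pay bidding game, two players share $n$ chips, bid for each move on a finite acyclic graph, and pay their bids to each other. Ties go to the richer player. Menz, Wang and Xie proved that in precise games, where an extra chip always strictly helps, reversing any optimal strategy of the richer player gives an optimal strategy for the opponent. Without precision this is false. We prove that at every turn of every game, precise or not, each player has a stochastically least optimal strategy, and that the poorer player's is the reverse of the richer player's. We give a formula for these strategies and determine when the equilibrium is unique. We then compute them exactly from the payoff matrix in $O(n\log^2 n)$ arithmetic operations. The previous method takes $O(n^2\log n)$ operations and is only approximate for imprecise games. Finally, we solve the whole game deterministically, to within $\eps$, in time polynomial in the size of the graph, $1/\eps$ and $\log n$.
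\end{abstract}

\section{Introduction}

Any two-player board game can be played with an auction in place of alternating turns. Each player holds a pile of chips, both make a sealed bid before each move, and the higher bidder decides who moves. In the \emph{all-pay} version, each player then hands the amount bid to the other. The chips are worthless once the game is over.

If only the winner of the auction pays, we get Richman games. There, each position has a threshold share of the chips above which a player can win deterministically \cite{LLPU,LLPSU}. Develin and Payne developed the corresponding theory for whole-number bids \cite{DP}. All-pay games call for random bids. Their formal study was begun by Menz, Wang and Xie \cite{MWX}, whose central result is the Reverse Theorem: in a \emph{precise} game, listing the optimal bid probabilities of the player who wins ties in the opposite order gives an optimal strategy for the opponent. From it they obtain an algorithm that solves one turn with $n$ chips in $O(n^2\log n)$ operations. They handle imprecise games by giving each chip a small value and letting that value tend to zero.

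Later work has concerned real-valued bids. Avni, Ibsen-Jensen and Tkadlec \cite{AIT} treat games in which both bids go to a bank, and they approximate values on acyclic graphs by solving a linear program at each point of a grid of budgets. Avni, Jecker and \v{Z}ikeli\'c \cite{AJZ} treat games of infinite duration. For the discrete game we know of no improvement on \cite{MWX}. Our aim is to find the form of the Reverse Theorem that holds in every game, and to use it to solve these games much faster.

\subsection{A Race With Ten Chips}\label{race}

A small example shows what goes wrong without precision. Alice needs two moves to win and Bob needs one. Alice has $7$ chips and Bob has $3$. The player with more chips has \textbf{advantage}, meaning that he or she wins ties, and Alice has advantage when the piles are equal.

Alice must win the first auction and come out of it with at least $5$ chips. So she wins the game exactly when her first bid exceeds Bob's by $0$, $1$ or $2$. If Bob bids $0$ or $3$ with equal probability, no bid of hers succeeds more than half the time. If Alice bids $2$ or $3$ with equal probability, she succeeds at least half the time whatever Bob does. Thus $(0,0,\frac12,\frac12)$ is an optimal strategy for Alice.

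Its reverse is $(\frac12,\frac12,0,0)$. This is as bad for Bob as a strategy can be, since Alice can bid $1$ and win with certainty. However, Alice was bidding more than she needed to. The strategy $(\frac12,0,0,\frac12)$ is also optimal for her, and its reverse is optimal for Bob. We will see that the lowest optimal bids always exist and always behave this way.

\subsection{Overview of Results}

Throughout, we use the model of \cite{MWX}: the graph is finite and acyclic, bids are whole numbers, and advantage is assigned as above.

Call an optimal strategy \emph{least} if, for every $j$, it bids $j$ or more no more often than any other optimal strategy does. Our main result, Theorem \ref{reverse}, says that at every turn both players have least optimal strategies, and that reversing the one for the player with advantage gives the one for the opponent. It also gives a formula for them. Their length is found from the first nonpositive leading minor of a matrix of payoff differences. The limiting argument of \cite{MWX} already yields \emph{some} reversed pair of optimal strategies in an imprecise game, but it neither characterizes that pair among the equilibria nor computes it exactly.

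Theorem \ref{unique} gives a necessary and sufficient condition for the equilibrium to be unique. It also shows that the Reverse Theorem, in its original wording, needs only one of the strict inequalities that precision provides.

The proof builds the optimal strategy by repeatedly averaging two strategies. Averaging does not amplify errors, and the construction can skip over long ranges of bids. This leads to three algorithms, none of which assumes precision.
\begin{itemize}
\item Given the payoff matrix of a turn, the least strategies can be found exactly in $O(n\log^2 n)$ arithmetic operations. Strategies that are optimal to within $\eps$ can be found in $O(n\log^3(n/\eps))$ bit operations (Theorem \ref{fast}).
\item For accuracy $\eps$, it is enough to average $O(\eps^{-1}\log\eps^{-1})$ times, however many chips there are. The total cost is logarithmic in $n$ (Theorem \ref{sparse}).
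\item The whole game can be solved to within $\eps$ in time polynomial in the size of the graph, $1/\eps$ and $\log n$ (Theorem \ref{whole}). The dependence on $n$ is exponentially better than in \cite{MWX}.
\end{itemize}

Several of our tools are classical. The averaging step is a normalization of the Levinson--Trench--Zohar recursion \cite{Zohar}, applied to payoff differences. (In \cite{MWX} that recursion serves as a linear solver inside a binary search.) We accelerate it by the divide-and-conquer method used for Toeplitz systems \cite{BGY,AG}. Differentiating the payoff to obtain a positive operator is the approach of Shiffman and Karlin to continuous games of timing \cite{Shiffman,Karlin}. The link between nonnegative inverses and least elements is due to Cottle and Veinott \cite{CV}. Approximation algorithms that are polynomial in the number of digits of the budgets are known, by other methods, for one-shot Colonel Blotto games \cite{BHKLL,BG}.

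\section{Strategies in Arbitrary Games}\label{exact}

A game is played on a finite acyclic directed graph $(V,E)$ with two terminal vertices, $\mathcal A$ and $\mathcal B$, at which players $A$ and $B$ respectively have won. Each edge belongs to one player, and both players have a move at every other vertex. The winner of an auction chooses who moves. There are $n\ge1$ chips in all. Let $v(w,c)$ be the probability that $A$ wins under optimal play from vertex $w$ when she holds $c$ chips.

Fix a nonterminal $w$. Let $m_A(c)$ be the largest value of $v(w',c)$ over $A$'s moves $w\to w'$, and let $m_B(c)$ be the smallest value over $B$'s moves. Put
\begin{equation}\label{fg}
f=\max(m_A,m_B),\qquad g=\min(m_A,m_B).
\end{equation}
Suppose $A$ has $a$ chips and bids $j$, while $B$ has $b=n-a$ chips and bids $i$. Then $A$'s payoff is $f(a-j+i)$ if she wins the auction and $g(a-j+i)$ if she loses it. The value of this matrix game is $v(w,a)$.

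\begin{lemma}\label{mono}
For any nondecreasing functions $f\ge g$ on $\{0,\dots,n\}$, the value of this matrix game is nondecreasing in $a$. Consequently $v(w,\cdot)$ is nondecreasing for every $w$.
\end{lemma}

\begin{proof}
Move one chip from $B$ to $A$. Then $A$ gains a possible bid and $B$ loses one. For each pair of bids available in both games, $A$ finishes with one more chip, and she wins the auction if she won it before. So the value does not decrease. The second claim follows by induction from the terminal vertices.
\end{proof}

When discussing a single turn, we call the player with advantage $A$, so that $a\ge b$. This loses nothing, because exchanging the players replaces $f(c)$ and $g(c)$ by $1-g(n-c)$ and $1-f(n-c)$. The payoff matrix is then the Toeplitz matrix $(\alpha_{j-i})_{0\le i\le b,\,0\le j\le a}$, where $\alpha_k=f(a-k)$ for $k\ge0$ and $\alpha_k=g(a-k)$ for $k<0$. By Lemma \ref{mono},
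\begin{equation}\label{order}
\alpha_0\ge\alpha_1\ge\dots\ge\alpha_a,\qquad
\alpha_{-1}\le\alpha_{-2}\le\dots\le\alpha_{-b}.
\end{equation}

\begin{define}
A \textbf{bidding matrix} is a matrix $(\alpha_{j-i})_{0\le i\le b,\,0\le j\le a}$ with $a\ge b$, $a\ge1$ and entries in $[0,1]$ that satisfies \eqref{order}. We write $v_A$ for its value.
\end{define}

In a precise game all the inequalities in \eqref{order} are strict. We do not assume this. It is convenient to set $\alpha_k=\alpha_a$ for $k>a$ and $\alpha_k=\alpha_{-b}$ for $k<-b$.

We write a strategy as a polynomial $S=\sum_j s_jz^j$, where $s_j$ is the probability of bidding $j$. Its \textbf{length} is $\deg S+1$ and its \textbf{reverse} is $\R(S)=z^{\deg S}S(1/z)$. For every integer $i$, let
\[
P_S(i)=\sum_j s_j\alpha_{j-i}.
\]
When $0\le i\le b$, this is $A$'s payoff from playing $S$ against the bid $i$. Intervals of bids and indices below consist of integers.

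\begin{define}
Let $\eps\ge0$. A triple $(S,L,x)$ is an \textbf{$\eps$-solution} if $S$ is a strategy with $\deg S\le L\le b$, if $|P_S(i)-x|\le\eps$ for $0\le i\le L$, and if either $L=b$ or $P_S(L+1)\ge x-\eps$.
\end{define}

The next lemma explains the name. Part (c) is the computation behind the Reverse Theorem of \cite{MWX}.

\begin{lemma}\label{basics}
Let $S$ be a strategy with $\deg S\le L\le b$.
\begin{enumerate}[(a)]
\item $P_{z^tS}(i)=P_S(i-t)$ for $t\ge0$.
\item $P_S$ is nondecreasing on $i\le0$ and nondecreasing on $i\ge L+1$.
\item If $B$ plays $\R(S)$ and $A$ bids $j$, then $A$'s payoff is $P_S(\deg S-j)$.
\item If $(S,L,x)$ is an $\eps$-solution, then $S$ guarantees $A$ at least $x-\eps$, and $\R(S)$ holds her to at most $x+\eps$. In particular $|x-v_A|\le\eps$, and both strategies are optimal to within $2\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), the indices $j-i$ are all nonnegative in the first range and all negative in the second, so \eqref{order} applies term by term. The payoff in (c) is $\sum_m s_m\alpha_{j-\deg S+m}=P_S(\deg S-j)$. For (d), part (b) gives $P_S(i)\ge x-\eps$ for $0\le i\le b$ and $P_S(i)\le x+\eps$ for all $i\le L$. Now use (c).
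\end{proof}

We construct a $0$-solution by keeping two strategies at each stage $k$. The first, $S_k$, earns a constant $x_k$ against the bids $0,\dots,k$. The second, $U_k$, earns a constant $y_k$ against the bids $1,\dots,k+1$. Start with
\[
S_0=U_0=1,\qquad x_0=\alpha_0,\qquad y_0=\alpha_{-1}.
\]
At stage $k$, put $r_k=P_{S_k}-x_k$ and $q_k=P_{U_k}-y_k$, and read off four numbers:
\[
\sigma_k=-r_k(k+1),\qquad \tau_k=q_k(0),\qquad
\lambda_k=-r_k(-1),\qquad \mu_k=q_k(k+2).
\]
Stop if $k=b$ or $\sigma_k\le0$. Otherwise let $\theta=\lambda_k/(\lambda_k+\tau_k)$ and $\phi=\mu_k/(\mu_k+\sigma_k)$, and set
\begin{equation}\label{step}
W_k(z)=\begin{pmatrix}(1-\theta)z&\theta\\ \phi z&1-\phi\end{pmatrix},\qquad
\begin{pmatrix}S_{k+1}\\U_{k+1}\end{pmatrix}=W_k(z)\begin{pmatrix}S_k\\U_k\end{pmatrix},\qquad
\begin{pmatrix}x_{k+1}\\y_{k+1}\end{pmatrix}=W_k(1)\begin{pmatrix}x_k\\y_k\end{pmatrix}.
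\end{equation}

\begin{prop}\label{average}
The construction is well defined. At every stage $k$ that it reaches, $S_k$ and $U_k$ are strategies with $\deg S_k=k$ and $\deg U_k\le k$. Moreover, $r_k$ vanishes on $[0,k]$, $q_k$ vanishes on $[1,k+1]$, and $\sigma_k$ and $\tau_k$ have the same sign.
\end{prop}

\begin{proof}
The claims hold at stage $0$, where $\sigma_0=\tau_0=\alpha_0-\alpha_{-1}$. Suppose they hold at stage $k$ and we do not stop. Then $\sigma_k,\tau_k>0$. Since $r_k(0)=q_k(k+1)=0$, Lemma \ref{basics}(b) gives $\lambda_k,\mu_k\ge0$. Hence $\theta,\phi\in[0,1)$, and the new polynomials are strategies of the stated degrees. By Lemma \ref{basics}(a),
\begin{equation}\label{residual}
r_{k+1}(i)=(1-\theta)r_k(i-1)+\theta q_k(i),\qquad
q_{k+1}(i)=\phi r_k(i-1)+(1-\phi)q_k(i).
\end{equation}
Both vanish on $[1,k+1]$. The choice of weights gives
\[
r_{k+1}(0)=-(1-\theta)\lambda_k+\theta\tau_k=0,\qquad
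q_{k+1}(k+2)=-\phi\sigma_k+(1-\phi)\mu_k=0.
\]
Finally, \eqref{residual} gives
\[
\sigma_{k+1}=\frac{\sigma_k\tau_k-\lambda_k\mu_k}{\lambda_k+\tau_k},\qquad
\tau_{k+1}=\frac{\sigma_k\tau_k-\lambda_k\mu_k}{\mu_k+\sigma_k},
\]
and these have the same sign.
\end{proof}

For the rest of this section, let $L$ be the stage at which the construction stops, and write $S=S_L=\sum s_jz^j$. Then $(S,L,x_L)$ is a $0$-solution. Thus $x_L=v_A$, and $(S,\R(S))$ is an equilibrium.

To compare it with other equilibria we use the differences $\delta_k=\alpha_k-\alpha_{k-1}$. By \eqref{order}, $\delta_k\le0$ for every $k\ne0$. Let $D_m$ be the $m\times m$ matrix $(\delta_{j-i})_{0\le i,j<m}$. Statements about $D_L$ are vacuous when $L=0$.

\begin{lemma}\label{inverse}
For $0\le k\le L$, the determinant of $D_{k+1}$ has the sign of $\sigma_k$. The matrix $D_L$ is invertible, and its inverse has nonnegative entries.
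\end{lemma}

\begin{proof}
For $m\le L+1$, let $C_m$ be the $m\times m$ matrix whose columns are the coefficient vectors of $S_0,\dots,S_{m-1}$. It is nonnegative and upper triangular with positive diagonal. The $(i,k)$ entry of $D_mC_m$ is $P_{S_k}(i)-P_{S_k}(i+1)$. By Proposition \ref{average}, this is $0$ for $i<k$ and $\sigma_k$ for $i=k$. By Lemma \ref{basics}(b), it is nonpositive for $i>k$.

Thus $\det D_m\det C_m=\sigma_0\cdots\sigma_{m-1}$. Since $\sigma_0,\dots,\sigma_{L-1}>0$, the first claim follows. Also, $D_LC_L$ is lower triangular, with positive entries on the diagonal and nonpositive entries below it. Forward substitution shows that its inverse is nonnegative. Hence so is $D_L^{-1}=C_L(D_LC_L)^{-1}$.
\end{proof}

\begin{define}
The \textbf{tails} of a strategy $T=\sum t_jz^j$ are the numbers $\overline T(j)=\sum_{m\ge j}t_m$. An optimal strategy $T$ is \textbf{least} if $\overline T(j)\le\overline{T'}(j)$ for every $j$ and every optimal strategy $T'$ of the same player.
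\end{define}

A player has at most one least optimal strategy. Among the optimal strategies, it minimizes both the expected bid and the highest bid. Summation by parts expresses payoffs in terms of tails:
\begin{equation}\label{parts}
P_T(i)=\alpha_{-i}+\sum_{j\ge1}\delta_{j-i}\,\overline T(j).
\end{equation}

\begin{theorem}\label{reverse}
In every bidding matrix, both players have least optimal strategies. If $S$ is the least optimal strategy of the player with advantage, then $\R(S)$ is the least optimal strategy of the other player.

The length $\ell=L+1$ of $S$ is the smallest $k\in[1,b]$ with $\det D_k\le0$, or $b+1$ if there is no such $k$. Its coefficients are determined by $\sum s_j=1$ and
\begin{equation}\label{formula}
(s_0,\dots,s_{L-1})^T=-s_L\,D_L^{-1}(\delta_L,\delta_{L-1},\dots,\delta_1)^T.
\end{equation}
\end{theorem}

\begin{proof}
Take $S=S_L$ as above. The description of its length follows from Lemma \ref{inverse} and the stopping rule. For $0\le i<L$ we have
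\begin{equation}\label{balance}
\sum_{j=0}^L\delta_{j-i}s_j=P_S(i)-P_S(i+1)=0,
\end{equation}
which gives \eqref{formula}. It remains to show that $S$ and $\R(S)$ are least.

Let $S'$ be optimal for $A$, and put $h_j=\overline{S'}(j)-\overline S(j)$. For $j>L$ we have $h_j\ge0$, since $\overline S(j)=0$. For $1\le i\le L$ we have $P_{S'}(i)\ge v_A=P_S(i)$, so \eqref{parts} gives
\begin{equation}\label{tailA}
\sum_{j\ge1}\delta_{j-i}h_j\ge0.
\end{equation}
The terms with $j>L$ are nonpositive, so the inequality survives their removal. That is, $D_L(h_1,\dots,h_L)^T\ge0$. Multiplying by the nonnegative matrix $D_L^{-1}$ gives $h_1,\dots,h_L\ge0$. Thus $S$ is least.

Now let $T=\R(S)$, let $T'$ be optimal for $B$, and put $h'_i=\overline{T'}(i)-\overline T(i)$. Again $h'_i\ge0$ for $i>L$. For $0\le j<L$, the bid $j$ earns exactly $v_A$ against $T$ and at most $v_A$ against $T'$. Subtracting the second payoff from the first and summing by parts, we get
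\begin{equation}\label{tailB}
\sum_{i\ge1}h'_i\,\delta_{j-(i-1)}\ge0.
\end{equation}
The terms with $i>L$ are nonpositive, so $(h'_1,\dots,h'_L)D_L\ge0$. Multiplying on the right by $D_L^{-1}$ shows that $T$ is least.
\end{proof}

The same inequalities tell us when there are no other equilibria.

\begin{theorem}\label{unique}
Let $S$, of degree $L$, be the least optimal strategy for $A$ in a bidding matrix.
\begin{enumerate}[(1)]
\item The equilibrium is unique if and only if all three of the following hold:
\[
\text{(i) } s_0,\dots,s_L>0;\qquad
\text{(ii) } \alpha_{L+1}<\alpha_0;\qquad
\text{(iii) } L=b \text{ or } \det D_{L+1}<0.
\]
\item If $\alpha_0>\alpha_1$, then $S$ is the only optimal strategy for $A$. In particular, the reverse of every optimal strategy for $A$ is then optimal for $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i) and (ii). Then $v_A-P_S(-1)=\sum_js_j(\alpha_j-\alpha_{j+1})>0$. By Lemma \ref{basics}(b) and (c), each bid above $L$ earns less than $v_A$ against $\R(S)$. So every optimal $S'$ has degree at most $L$. Since $\R(S)$ uses all of the bids $0,\dots,L$, we also have $P_{S'}=v_A$ on $[0,L]$. Thus \eqref{tailA} becomes $D_L(h_1,\dots,h_L)^T=0$, and $S'=S$.

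If (iii) holds as well, then $L=b$ or $\sigma_L<0$. Each bid of $B$ above $L$ is then unavailable or concedes more than $v_A$ to $S$. So every optimal $T'$ has degree at most $L$. By (i), equality holds in \eqref{tailB}, and hence $T'=\R(S)$.

Conversely, suppose the equilibrium is unique. We use strict complementarity \cite{GT}: every finite zero-sum matrix game has an equilibrium in which each player gives positive probability to every pure best response to the other's strategy. The bids $0,\dots,L$ are best responses to $\R(S)$, so (i) holds. If (ii) fails, then $\delta_1=\dots=\delta_{L+1}=0$, and \eqref{formula} gives $S=z^L$. By (i) we get $L=0$, and then always bidding $1$ is a second optimal strategy for $A$. If (iii) fails, then $L<b$ and $\sigma_L=0$. Against $z\R(S)$, a bid $j$ then earns $P_S(L+1-j)\le v_A$, so $B$ has a second optimal strategy. This proves (1).

For (2), suppose $\delta_1<0$. Then (ii) holds. By \eqref{balance}, $\delta_0s_i\ge-\delta_1s_{i+1}$ for $0\le i<L$. Since $s_L>0$, downward induction gives (i), and the first paragraph applies.
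\end{proof}

Precise games have $\alpha_0>\alpha_1$. So part (2) contains both the Reverse Theorem and the uniqueness theorem of \cite[Theorems 2.3 and 2.4]{MWX}.

\section{Approximate Strategies}

\subsection{Adjustments for Error}\label{adjust}

The construction above uses exact payoffs and raises the highest bid one chip at a time. We now relax both requirements. Fix a tolerance $\eta\in(0,1]$ and put $\rho=\eta/4$.

A state consists of an integer $L$, strategies $S$ and $U$ of degree at most $L$, and numbers $x,y\in[0,1]$. We start from $L=0$, $S=U=1$, $x=\alpha_0$, $y=\alpha_{-1}$. In any state, write $r=P_S-x$ and $q=P_U-y$, and for $t\ge1$ put
\[
\sigma=-r(L+1),\qquad \tau=q(0),\qquad \lambda(t)=-r(-t),\qquad \mu(t)=q(L+1+t).
\]
A hat will denote any estimate of one of these numbers that lies in $[-1,1]$ and has error at most $\rho$. The \textbf{adjusted construction} repeats the following.
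\begin{enumerate}[1.]
\item If $L=b$ or $\hat\sigma\le\eta$, return $(S,L,x)$. Otherwise, if $\hat\tau\le\eta$, return $(U,L,y)$.
\item Choose $t\in[1,b-L]$ such that either $t=1$ or both $\hat\lambda(t-1)\le\eta$ and $\hat\mu(t-1)\le\eta$.
\item Put $\hat\lambda=\max(\hat\lambda(t),0)$ and $\hat\mu=\max(\hat\mu(t),0)$. Update $S,U,x,y$ as in \eqref{step}, using the weights $\theta=\hat\lambda/(\hat\lambda+\hat\tau)$ and $\phi=\hat\mu/(\hat\mu+\hat\sigma)$, and with $z^t$ in place of $z$ in the matrix. Replace $L$ by $L+t$.
\end{enumerate}
Here $S,U,x,y$ always mean the exact objects determined by the chosen shifts and weights. An algorithm need not store them, provided it can supply the estimates. The error in the result does not depend on the number of updates.

\begin{prop}\label{robust}
For every bidding matrix, the adjusted construction returns an $(\eta+\rho)$-solution.
\end{prop}

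\begin{proof}
It terminates because $L$ increases. We show that every state satisfies:
\begin{enumerate}[(I)]
\item $|r(0)|\le\rho$ and $|q(L+1)|\le\rho$;
\item $|r|\le\eta+\rho$ on $[0,L]$, and $|q|\le\eta+\rho$ on $[1,L+1]$;
\item $\sigma\le\rho$ or $\tau\ge-\rho$.
\end{enumerate}
These hold at the start, where $r(0)=q(1)=0$ and $\sigma=\tau$. Consider an update, and mark the new state with primes. We have $\theta,\phi\in[0,1)$ and
\[
r'(i)=(1-\theta)r(i-t)+\theta q(i),\qquad q'(i)=\phi r(i-t)+(1-\phi)q(i).
\]
By (I) and Lemma \ref{basics}(b),
\begin{equation}\label{almostpos}
\lambda(t)\ge-\rho,\qquad\mu(t)\ge-\rho.
\end{equation}
Hence $\hat\lambda$ and $\hat\mu$ are still within $\rho$ of $\lambda(t)$ and $\mu(t)$. The expressions
\[
r'(0)=-(1-\theta)\lambda(t)+\theta\tau,\qquad q'(L+t+1)=-\phi\sigma+(1-\phi)\mu(t)
\]
vanish when $\hat\lambda,\hat\tau,\hat\sigma,\hat\mu$ are substituted for the true values. This gives (I) for the new state.

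For $1-t\le i\le0$ we have $r(1-t)\le r(i)\le r(0)\le\rho$. The choice of $t$, or (I) if $t=1$, gives $r(1-t)\ge-\eta-\rho$. In the same way, $-\rho\le q(i)\le\eta+\rho$ for $L+1\le i\le L+t$. Together with (II), this bounds both $|r(i-t)|$ and $|q(i)|$ by $\eta+\rho$ for $1\le i\le L+t$. The same bound holds for their averages $r'(i)$ and $q'(i)$. The two remaining endpoints are covered by (I), so (II) holds for the new state.

Next,
\begin{equation}\label{newends}
\sigma'=(1-\theta)\sigma-\theta\mu(t),\qquad \tau'=(1-\phi)\tau-\phi\lambda(t).
\end{equation}
With $\Delta=\hat\sigma\hat\tau-\hat\lambda\hat\mu$, these are within $\rho$ of $\Delta/(\hat\lambda+\hat\tau)$ and $\Delta/(\hat\mu+\hat\sigma)$ respectively. If $\Delta\le0$ then $\sigma'\le\rho$, and otherwise $\tau'\ge-\rho$. This gives (III).

If $S$ is returned, then $L=b$ or $\sigma\le\eta+\rho$, and (II) finishes the proof. If $U$ is returned, then $\sigma>\eta-\rho>\rho$. So (III) and the stopping test give $-\rho\le\tau\le\eta+\rho$. Hence $|q|\le\eta+\rho$ on all of $[0,L+1]$, as required.
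\end{proof}

\subsection{Long Steps}

Call an update \textbf{long} if $t=b-L$ or $\max(\hat\lambda(t),\hat\mu(t))>\eta$. A long update can always be found by binary search. Say that $t\in[1,b-L-1]$ passes if both of its estimates are at most $\eta$, and declare that $0$ passes and $b-L$ fails. Bisection finds a $t$ that fails while $t-1$ passes, even if the estimates are not monotone.

\begin{prop}\label{few}
If every update is long, the adjusted construction makes at most
\[
K=1+\left\lceil\frac4\eta\ln\frac2\eta\right\rceil
\]
updates, regardless of the number of chips.
\end{prop}

\begin{proof}
By \eqref{almostpos} and \eqref{newends},
\[
\sigma'-\rho\le(1-\theta)(\sigma-\rho),\qquad \tau'-\rho\le(1-\phi)(\tau-\rho).
\]
In any state from which an update is made, $\hat\sigma,\hat\tau>\eta$, so $\sigma-\rho$ and $\tau-\rho$ lie in $(\eta/2,1]$. An update that is followed by another has $t<b-L$. Then $\hat\lambda$ or $\hat\mu$ exceeds $\eta$, so $\theta$ or $\phi$ is at least $\eta/(1+\eta)\ge\eta/2$. Such an update multiplies $(\sigma-\rho)(\tau-\rho)$ by at most $1-\eta/2$. If an $m$th update is made, it follows that $\eta^2/4<e^{-(m-1)\eta/2}$, and so $m\le K$.
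\end{proof}

\subsection{Rounded Strategies}

Each update may double the number of bids in use. To control this, we \textbf{round a strategy to denominator $Q$} by rounding each of its tails down to a multiple of $1/Q$. The result is a strategy that uses at most $Q$ bids, all of which were used before.

\begin{lemma}\label{round}
If the tails of two strategies $T$ and $T'$ differ by at most $\kappa$, then $|P_T(i)-P_{T'}(i)|\le3\kappa$ for every integer $i$.
\end{lemma}

\begin{proof}
By \eqref{order}, each of $\sum_{k>0}|\delta_k|$, $\sum_{k<0}|\delta_k|$ and $|\delta_0|$ is at most $1$. Apply \eqref{parts}.
\end{proof}

\section{Computing the Strategies}

A bidding matrix is given to our algorithms by access to the numbers $\alpha_k$, and $n=a+b$. We take $\eps\in(0,1]$ to be a power of $1/2$, which changes it by at most a factor of two. Logarithms in running times are understood to be at least $1$.

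For exact computations we count real arithmetic operations and comparisons. In this model the fast Fourier transform multiplies polynomials of degree $m$ in $O(m\log m)$ operations. For bit complexity we use the fact that $m$-bit integers can be multiplied in $O(m\log m)$ bit operations \cite{HH}.

\subsection{Main Algorithm}

Each stage of the construction reads only four payoffs. So we can carry out many stages at once and update the other payoffs afterward.

\begin{theorem}\label{fast}
For every bidding matrix, the following can be computed deterministically.
\begin{enumerate}[(1)]
\item The value and both least optimal strategies, exactly, in $O(\ell\log^2\ell)$ arithmetic operations. Here $\ell\le b+1$ is the length in Theorem \ref{reverse}, which need not be known in advance.
\item An $\eps$-solution, in $O(n\log^3(n/\eps))$ bit operations, from the first $O(\log(n/\eps))$ binary digits of each $\alpha_k$.
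\end{enumerate}
\end{theorem}

\begin{proof}
We define a procedure $\operatorname{Advance}(k,m)$, where $m$ is a power of $2$. Its input is the values of $r_k$ and $q_k$ on the two windows $[-m,0]$ and $[k+1,k+m+1]$. It carries out stages $k,\dots,k+m-1$ and returns the product $W_{k+m-1}\cdots W_k$. If the construction stops at one of these stages, the procedure reports that stage and returns the product of the factors formed so far.

For $m=1$, the windows supply $\sigma_k,\tau_k,\lambda_k,\mu_k$, and we proceed directly. For $m=2h$, first call $\operatorname{Advance}(k,h)$. If it does not stop, it returns a matrix $W$ whose entries have degree at most $h$. By \eqref{residual},
\[
(r_{k+h},q_{k+h})^T=W\,(r_k,q_k)^T,
\]
where $z$ acts on sequences by $(zr)(i)=r(i-1)$. The new values at $i$ depend only on the old values on $[i-h,i]$. So a bounded number of polynomial multiplications gives $r_{k+h}$ and $q_{k+h}$ on $[-h,0]$ and $[k+h+1,k+2h+1]$. These are the windows needed by $\operatorname{Advance}(k+h,h)$. Make that call and multiply the two returned matrices.

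A call of size $m$ makes at most two calls of size $m/2$ and uses $O(m\log m)$ further operations. Its total cost is therefore $O(m\log^2m)$. Run $\operatorname{Advance}(0,m)$ for $m=1,2,4,\dots$, using $r_0(i)=\alpha_{-i}-\alpha_0$ and $q_0(i)=\alpha_{-i}-\alpha_{-1}$. It reports a stop for some $m<2\ell$. The returned product gives $S_L$ and $x_L$ by \eqref{step}, which proves (1).

For (2), apply the same procedure to the adjusted construction with $\eta=\eps/2$ and $t=1$ throughout. Make one call, whose size $m_0$ is the least power of $2$ exceeding $b$. Let $u=2^{-p}=\rho/(16m_0^3)$, so that $p=O(\log(n/\eps))$. We store window entries and polynomial coefficients as multiples of $u$, rounding down after each product. The weights $\theta,\phi$ are the exact rational numbers obtained from the stored window entries, after clipping those entries to $[-1,1]$. We must check that these estimates have error at most $\rho$.

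For a polynomial matrix $W$, add the absolute values of all coefficients in each row, and let $\|W\|$ be the larger of the two sums. This norm is submultiplicative, and it bounds the action of $W$ on pairs of sequences in the supremum norm. Exact products of the $W_k$ have norm $1$. Stored products are nonnegative and coefficientwise no larger, so they have norm at most $1$. The worst error $e(m)$ in a product returned by a call of size $m$ therefore satisfies
\[
e(1)\le2u,\qquad e(m)\le2e(m/2)+2(m+1)u.
\]
By induction, $e(m)\le4m^2u$.

The initial windows have error at most $2u$, and the true sequences are bounded by $1$. Applying a stored product to a window thus increases its error by at most $m_0^2u+u$. Each window is obtained from the initial ones by at most $\log_2m_0$ such applications. Its error is at most $4m_0^3u\le\rho$, so Proposition \ref{robust} applies.

The stored version of the returned strategy is short of the exact one by a total mass of at most $4m_0^2u$. Put the missing mass on the bid $0$. The stored version of the returned number has error at most $5m_0^2u$. These two errors total less than $\rho$, so we obtain an $(\eta+2\rho)$-solution, and $\eta+2\rho<\eps$.

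Finally, each polynomial product in a call of size $m$ reduces to a bounded number of products of $O(mp)$-bit integers, by packing the coefficients. This costs $O(mp\log(mp))=O(mp^2)$ bit operations. A call of size $1$ costs $O(p^2)$. The total is $O(m_0p^2\log m_0)$.
\end{proof}

Part (2) holds even when the payoff matrix or the matrices $D_k$ are singular or badly conditioned.

\subsection{Games With Many Chips}

When $n$ is very large, even reading all the $\alpha_k$ is too slow. Long updates avoid this.

\begin{theorem}\label{sparse}
For every bidding matrix, an $\eps$-solution whose strategy uses at most $12/\eps$ bids can be computed deterministically with
\[
O\bigl(\eps^{-3}\log^2(1/\eps)\log n\bigr)
\]
arithmetic operations, roundings and lookups of entries. If the entries are multiples of $\eps$, all numbers involved are ratios of $O(\log(n/\eps))$-bit integers.
\end{theorem}

\begin{proof}
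Run the adjusted construction with $\eta=\eps/2$ and long updates. Let $K$ be as in Proposition \ref{few}, and let $Q=4K/\rho$. Store approximations to $S$ and $U$ as sorted lists of bids with their probabilities, along with approximations to $x$ and $y$. After each update, round the two stored strategies to denominator $Q$, and round the two stored numbers down to multiples of $1/Q$.

Shifting and averaging do not increase the largest error in the tails, or in $x$ and $y$. After $k$ updates these errors are therefore at most $k/Q$. By Lemma \ref{round}, the stored data give every value of $r$ and $q$ to within $4k/Q$, which is at most $\rho$ for $k\le K$. So Proposition \ref{few} rules out a $(K+1)$st update. By Proposition \ref{robust}, the stored output is an $(\eta+2\rho)$-solution, and $\eta+2\rho=3\eps/4$. Rounding its strategy to denominator $12/\eps$ adds at most $\eps/4$.

One estimate costs $O(Q)$ operations, and so does merging and rounding the lists. Each binary search uses $O(\log n)$ estimates. The total is $O(KQ\log n)$, which is the stated bound. The claim about the size of the numbers holds because the stored data are rounded after every update.
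\end{proof}

\subsection{Recursion on the Game Graph}

We return to the whole game, with $A$ and $B$ again naming fixed players. We work backward from the terminal vertices, as in \cite{MWX}. To avoid visiting every chip count, we replace each value function by a step function. The resulting matrices are typically far from precise, so it matters that our results need only the weak inequalities \eqref{order}.

A strategy for the whole game is \textbf{$\eps$-optimal} if, from every vertex and chip count, it guarantees a winning probability within $\eps$ of the best that can be guaranteed.

\begin{theorem}\label{whole}
Consider a game with $n$ chips on a finite acyclic graph $(V,E)$ whose longest path has $d\ge1$ edges. Let $N$ be the least power of $2$ with $N\ge8d/\eps$.
\begin{enumerate}[(1)]
\item The values and least optimal bidding strategies at all vertices and chip counts can be computed exactly in $O(|V|n^2\log^2n+|E|n)$ arithmetic operations.
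\item All values to within $\eps$, and $\eps$-optimal strategies for both players, can be computed in $O(|V|n^2\log^3(nN)+|E|n\log N)$ bit operations.
\item A table that gives all values to within $\eps$ can be computed deterministically in
\[
O\bigl(|V|N^4\log^3N\log^2n+|E|N\bigr)
\]
operations on $O(\log(nN))$-bit integers. The table defines $\eps$-optimal strategies for both players. At any turn, their bid distributions have the form $S$ and $\R(S)$, use at most $12N$ bids each, and can be computed in $O(N^3\log^3N\log n)$ further operations.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), form $f$ and $g$ at each vertex by \eqref{fg}, and apply Theorem \ref{fast}(1) to each of the $n+1$ chip counts.

For (2) and (3), we construct nondecreasing functions $\tilde v(w,\cdot)$ with values in $\{0,\frac1N,\dots,1\}$. At the terminal vertices they are exact. At any other vertex $w$, form $\tilde f\ge\tilde g$ from the functions $\tilde v$ at its successors, as in \eqref{fg}. For each chip count $c$, these define a matrix game, which is a bidding matrix when viewed by the player with advantage. Let $v^*(c)$ be its value for $A$. By Lemma \ref{mono}, $v^*$ is nondecreasing. A $\frac1N$-solution gives a number $x(c)\in[0,1]$ within $1/N$ of $v^*(c)$. We will choose $\tilde v(w,\cdot)$ so that
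\begin{equation}\label{table}
|\tilde v(w,c)-v^*(c)|\le2/N\qquad\text{for all }c.
\end{equation}

For (2), compute every $x(c)$ by Theorem \ref{fast}(2). Let $\tilde v(w,c)$ be $\max_{c'\le c}x(c')$, rounded down to a multiple of $1/N$. Then \eqref{table} holds because $v^*$ is nondecreasing, and the cost is as stated.

For (3), compute $x(c)$ by Theorem \ref{sparse}, and only when it is needed. Put $x(-1)=-\infty$ and $x(n+1)=+\infty$. For each $k\in[1,N]$, bisection finds $c_k\in[0,n+1]$ with
\[
x(c_k-1)<k/N\le x(c_k).
\]
Define $\tilde v(w,c)=\#\{k:c_k\le c\}/N$. If $c_k\le c$ then $v^*(c)\ge(k-1)/N$, and if $c_k>c$ then $v^*(c)<(k+1)/N$. So every $k\le Nv^*(c)-1$ is counted, and no $k>Nv^*(c)+1$ is counted. This gives \eqref{table}.

We store $\tilde v(w,\cdot)$ as the sorted list of the $c_k$. The maximum or minimum of two such functions is found in $O(N)$ operations, and an entry of a matrix is looked up in $O(\log N)$ operations. Each vertex requires $O(N\log n)$ applications of Theorem \ref{sparse}. This gives the costs in (3).

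It remains to describe the strategies in (2) and (3). At each turn, take the computed $\frac1N$-solution of the matrix built from $\tilde f$ and $\tilde g$. The player with advantage bids according to its strategy $S$, and the other player according to $\R(S)$. Both players choose who moves, and where, so as to optimize $\tilde v$.

If $A$ plays this way, the next value of $\tilde v$ is at least the matrix entry for the two bids, whatever $B$ does. By Lemma \ref{basics}(d) and \eqref{table}, its expectation is at least $v^*(c)-2/N\ge\tilde v(w,c)-4/N$. The game ends within $d$ turns, and then $\tilde v$ is $1$ if $A$ has won and $0$ otherwise. So $A$ wins from $(w,c)$ with probability at least $\tilde v(w,c)-4d/N\ge\tilde v(w,c)-\eps/2$. In the same way, $B$'s strategy holds her to at most $\tilde v(w,c)+\eps/2$. Hence $|\tilde v-v|\le\eps/2$, and both strategies are $\eps$-optimal.
\end{proof}

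\subsection{Complexity}

For a single turn, Theorem \ref{fast}(1) replaces the $O(n^2\log n)$ operations of \cite{MWX} by at most $O(n\log^2n)$, and its answer is exact in imprecise games too. Its cost is within a factor $O(\log^2\ell)$ of the cost of writing down the vector $(s_0,\dots,s_{\ell-1})$.

For the whole game, Section 4.3 of \cite{MWX} states the bound $O(|V|n^2\log n)$. The count given there, however, is of about $n|V|$ matrices at $O(n^2\log n)$ operations each. The bound it establishes is therefore $O(|V|n^3\log n)$, apart from the cost of forming the matrices. This is the figure that Theorem \ref{whole}(1) lowers to $O(|V|n^2\log^2n)$.

The exact bounds count arithmetic operations, as do those of \cite{MWX}, and we make no claim about the size of the exact rational values. The approximate bounds include the cost of precision. In particular, Theorem \ref{whole}(3) is a fully polynomial additive approximation scheme for discrete all-pay bidding games on acyclic graphs, with the number of chips written in binary.

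\begin{thebibliography}{99}

\bibitem{AG} G.~S. Ammar and W.~B. Gragg. Superfast solution of real positive definite Toeplitz systems. \emph{SIAM J. Matrix Anal. Appl.} 9 (1988), 61--76.

\bibitem{AIT} G.~Avni, R.~Ibsen-Jensen and J.~Tkadlec. All-pay bidding games on graphs. \emph{Proc. AAAI}, 2020. arXiv:1911.08360.

\bibitem{AJZ} G.~Avni, I.~Jecker and Dj.~\v{Z}ikeli\'c. Infinite-duration all-pay bidding games. \emph{Proc. SODA}, 2021. arXiv:2005.06636.

\bibitem{BHKLL} D.~Beaglehole, M.~Hopkins, D.~Kane, S.~Liu and S.~Lovett. Sampling equilibria: fast no-regret learning in structured games. \emph{Proc. SODA}, 2023.

\bibitem{BG} M.~Bichler and A.~Ghosh. Efficient equilibrium computation in Colonel Blotto games. arXiv:2611.05221, 2026.

\bibitem{BGY} R.~P. Brent, F.~G. Gustavson and D.~Y.~Y. Yun. Fast solution of Toeplitz systems of equations and computation of Pad\'e approximants. \emph{J. Algorithms} 1 (1980), 259--295.

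\bibitem{CV} R.~W. Cottle and A.~F. Veinott, Jr. Polyhedral sets having a least element. \emph{Math. Programming} 3 (1972), 238--249.

\bibitem{DP} M.~Develin and S.~Payne. Discrete bidding games. \emph{Electron. J. Combin.} 17 (2010), R85.

\bibitem{GT} A.~J. Goldman and A.~W. Tucker. Theory of linear programming. In \emph{Linear Inequalities and Related Systems}, Ann. of Math. Studies 38, Princeton, 1956.

\bibitem{HH} D.~Harvey and J.~van der Hoeven. Integer multiplication in time $O(n\log n)$. \emph{Ann. of Math.} 193 (2021), 563--617.

\bibitem{Karlin} S.~Karlin. Reduction of certain classes of games to integral equations. In \emph{Contributions to the Theory of Games II}, Ann. of Math. Studies 28, Princeton, 1953.

\bibitem{LLPSU} A.~J. Lazarus, D.~E. Loeb, J.~G. Propp, W.~R. Stromquist and D.~H. Ullman. Combinatorial games under auction play. \emph{Games Econom. Behav.} 27 (1999), 229--264.

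\bibitem{LLPU} A.~J. Lazarus, D.~E. Loeb, J.~G. Propp and D.~Ullman. Richman games. In \emph{Games of No Chance}, MSRI Publ. 29, Cambridge, 1996.

\bibitem{MWX} M.~Menz, J.~Wang and J.~Xie. Discrete all-pay bidding games. arXiv:1504.02799, 2015.

\bibitem{Shiffman} M.~Shiffman. Games of timing. In \emph{Contributions to the Theory of Games II}, Ann. of Math. Studies 28, Princeton, 1953.

\bibitem{Zohar} S.~Zohar. Toeplitz matrix inversion: the algorithm of W.~F. Trench. \emph{J. ACM} 16 (1969), 592--601.

\end{thebibliography}

\end{document}
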